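# A short proof of the error bound for operator inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator inference fits a reduced model to projected snapshots. Rettberg, Nicodemus, Sharma, Kramer, Fehr, and Unger wrote the difference between the fitted and the intrusively projected operators as an explicit correction term. For systems with one input, they bounded the part caused by the unresolved states, using a case distinction and a formula for the pseudoinverse of a block matrix. We derive the bound from a single row operation and compute no pseudoinverse. The argument takes a few lines, allows any number of inputs, requires no rank condition on the input data, and gives a constant that is attained. We also include a proof of the correction formula and extend the bound to oblique projections.

**Keywords.** LTI systems, operator inference, Petrov–Galerkin projection, pseudoinverse, error bound

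## 1. Introduction

Model order reduction replaces a large dynamical system by a small one. If the system matrices are available, the small model can be obtained by projecting them. Operator inference (OpInf) [11] projects the simulation data instead and fits the reduced matrices by least squares. The two procedures generally give different models, because the discarded part of the state still influences the projected data.

Rettberg et al. [13] quantify this difference for linear time-invariant (LTI) systems in two steps. Their decomposition theorem [13, Thm. 3.1] shows that the discarded snapshot component $X_\perp$ enters the fitted operators through $X_\perp T_{\mathrm r}^\dagger$, where $T_{\mathrm r}$ is the regression matrix. Their error bound [13, Thm. 3.3] concerns Galerkin projection onto the leading $r$ left singular vectors of the snapshot matrix. In the notation of Section 2, it states that

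$$
\|X_\perp T_{\mathrm r}^\dagger\|_{\mathrm F}\le \frac{\sigma_{r+1}}{\sigma_r}\,\|U_2^\dagger\|_{\mathrm F}\sqrt{\|U_1\|_{\mathrm F}^2+m\sigma_r^2}
\tag{1.1}
$$

if there is $m=1$ input and $\sigma_r>\sigma_{r+1}$.

The decomposition follows by substitution, so the work lies in (1.1). The proof in [13] brings $T_{\mathrm r}$ into block triangular form and treats $U_2=0$ and $U_2\neq0$ separately. In the second case, it quotes the Banachiewicz–Schur form of the pseudoinverse [1, 9]. The hypotheses of that formula are the reason for the restriction to one input. Our observation is that no formula for $T_{\mathrm r}^\dagger$ is needed. After one row operation, this matrix occurs only inside the orthogonal projector $T_{\mathrm r}T_{\mathrm r}^\dagger$, which disappears on taking norms.

### 1.1. Contributions

(i) *A short proof.* Theorem 3.2 establishes (1.1) without a case distinction and without a block inversion formula. It uses only immediate consequences of the equations that define the pseudoinverse.

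(ii) *A stronger statement from the same proof.* The number of inputs is arbitrary, the gap $\sigma_r>\sigma_{r+1}$ is relaxed to $\sigma_r>0$, and $\|U_2^\dagger\|_{\mathrm F}$ is replaced by $\|U_2^\dagger\|_2$. A bound for several inputs is anticipated in the remark following [13, Thm. 3.3], which notes that the proof there would need further range assumptions. None are needed here.

(iii) *Oblique projections.* Proposition 3.4 applies the same identity to an arbitrary admissible test basis.

To keep the error analysis self-contained, we also prove the decomposition theorem. That proof is the substitution of [13] in condensed form, and we claim no new idea for it.

### 1.2. Literature Review and State of the Art

*1.2.1. Error Analysis of Operator Inference.* Peherstorfer and Willcox [11] introduced OpInf and studied the limit in which the time step tends to zero and the reduced dimension reaches the full one. Peherstorfer [10] recovers the intrusive operators at a fixed dimension by changing how the data are sampled. Perturbation bounds for streaming variants appear in [7]. The closest work is [13], which contains the only previous proof of (1.1) known to us. We retain its singular value coordinates and, apart from the choice of one norm, its concluding estimate.

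*1.2.2. Partitioned Least Squares.* Our row operation removes from the inputs their component along the reduced states. This is the classical partialling-out step of Frisch and Waugh [4] and Lovell [8]. The decomposition theorem is a form of the omitted-variable formula associated with Cochran [2]. See [3, Chs. 7 and 9] for both results, and [14] for a version of the latter for minimum-norm solutions. Explicit pseudoinverses are known for a matrix with one appended row or column [5], for block triangular matrices [6], and for general $2\times2$ block matrices [9]. The proofs below invoke none of these results.

### 1.3. Organization of the Manuscript

Section 2 fixes the setting. Section 3 contains the decomposition, the short proof of the bound, and the oblique extension. Section 4 gives two examples that can be checked by hand, and Section 5 concludes.

### 1.4. Notation

All matrices are real. We write $G^\top$, $G^\dagger$, and $\operatorname{ran}G$ for the transpose, Moore–Penrose pseudoinverse, and column space of $G$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$. They satisfy

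$$\|G_1G_2G_3\|_{\mathrm F}\le\|G_1\|_2\|G_2\|_{\mathrm F}\|G_3\|_2 .$$

Empty matrices have norm zero, and $\succeq$ denotes the semidefinite order.

## 2. Preliminaries

### 2.1. The Pseudoinverse

The matrix $G^\dagger$ is defined by $GG^\dagger G=G$, $G^\dagger GG^\dagger=G^\dagger$, and the symmetry of $GG^\dagger$ and $G^\dagger G$ [12]. We use three consequences, which hold whatever the rank of $G$.

- **(P1)** $\operatorname{ran}G^\dagger\subseteq\operatorname{ran}G^\top$, since $G^\dagger=(G^\dagger G)^\top G^\dagger=G^\top(G^\dagger)^\top G^\dagger$.
- **(P2)** $G^\dagger G$ is the identity on $\operatorname{ran}G^\top$, since $G^\dagger GG^\top=(GG^\dagger G)^\top=G^\top$.
- **(P3)** $\|GG^\dagger\|_2\le1$, since $GG^\dagger$ is symmetric and idempotent.

### 2.2. Intrusive Model Order Reduction

Consider the system $\dot x=Ax+Bu$, $y=Cx+Du$ with $n$ states, $m$ inputs, and $p$ outputs. Let $V,W\in\mathbb R^{n\times r}$ be trial and test bases. Throughout, $E_{\mathrm r}:=W^\top V$ is invertible. Petrov–Galerkin projection yields the model

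$$
\begin{bmatrix}E_{\mathrm r}\dot x_{\mathrm r}\\ y_{\mathrm r}\end{bmatrix}=M_{\mathrm r}\begin{bmatrix}x_{\mathrm r}\\u\end{bmatrix},
\qquad
M_{\mathrm r}:=\begin{bmatrix}W^\top AV&W^\top B\\ CV&D\end{bmatrix}.
$$

The Galerkin case is $W=V$.

### 2.3. Operator Inference

The data are matrices $X,\dot X\in\mathbb R^{n\times N}$, $U\in\mathbb R^{m\times N}$, and $Y\in\mathbb R^{p\times N}$ with

$$
\dot X=AX+BU+\Delta_x,\qquad Y=CX+DU+\Delta_y,
\tag{2.1}
$$

where $\Delta_x$ and $\Delta_y$ are arbitrary errors. Set

$$
X_{\mathrm r}:=E_{\mathrm r}^{-1}W^\top X,\qquad \dot X_{\mathrm r}:=E_{\mathrm r}^{-1}W^\top \dot X,\qquad X_\perp:=X-VX_{\mathrm r},
$$

and

$$
T_{\mathrm r}:=\begin{bmatrix}X_{\mathrm r}\\U\end{bmatrix},\qquad
Z_{\mathrm r}:=\begin{bmatrix}E_{\mathrm r}\dot X_{\mathrm r}\\Y\end{bmatrix}=\begin{bmatrix}W^\top\dot X\\Y\end{bmatrix}.
$$

The Petrov–Galerkin OpInf problem of [13] is

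$$
\min_{\tilde M_{\mathrm r}\in\mathbb R^{(r+p)\times(r+m)}}\ \|Z_{\mathrm r}-\tilde M_{\mathrm r}T_{\mathrm r}\|_{\mathrm F}.
\tag{2.2}
$$

For the bounds, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, with $\sigma_j=0$ for $j>\operatorname{rank}X$. Split a full singular value decomposition after the first $r$ of them:

$$
X=\Theta_1\Sigma_1\Psi_1^\top+\Theta_2\Sigma_2\Psi_2^\top .
\tag{2.3}
$$

Here $[\Theta_1\ \ \Theta_2]$ and $[\Psi_1\ \ \Psi_2]$ are orthogonal, $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and $\|\Sigma_2\|_2=\sigma_{r+1}$. Put $U_1:=U\Psi_1$ and $U_2:=U\Psi_2$, so that $U=U_1\Psi_1^\top+U_2\Psi_2^\top$.

## 3. Methodology

### 3.1. Error Analysis of Petrov–Galerkin Operator Inference

We first recall why $X_\perp T_{\mathrm r}^\dagger$ is the quantity to estimate.

**Theorem 3.1** (Decomposition, [13, Thm. 3.1]). *Let the data satisfy (2.1), and let $T_{\mathrm r}$ have full row rank. Then the unique minimizer of (2.2) is*

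$$
\tilde M_{\mathrm r}^*=M_{\mathrm r}+\mathcal E\,T_{\mathrm r}^\dagger,
\qquad
\mathcal E:=\begin{bmatrix}W^\top AX_\perp+W^\top\Delta_x\\ CX_\perp+\Delta_y\end{bmatrix}.
\tag{3.1}
$$

*Proof.* Inserting $X=VX_{\mathrm r}+X_\perp$ into (2.1) gives $Z_{\mathrm r}=M_{\mathrm r}T_{\mathrm r}+\mathcal E$. By the rank assumption, the unique least-squares solution is $Z_{\mathrm r}T_{\mathrm r}^\dagger$, and $T_{\mathrm r}T_{\mathrm r}^\dagger=I_{r+m}$. ∎

Without the rank assumption, the minimum-norm solution is $Z_{\mathrm r}T_{\mathrm r}^\dagger=M_{\mathrm r}T_{\mathrm r}T_{\mathrm r}^\dagger+\mathcal E\,T_{\mathrm r}^\dagger$. In both situations, the correction $\mathcal E\,T_{\mathrm r}^\dagger$ involves $X_\perp$ only through $X_\perp T_{\mathrm r}^\dagger$.

### 3.2. The Error Bound

The next theorem contains (1.1), because $\sigma_r>\sigma_{r+1}$ implies $\sigma_r>0$, and $\|U_2^\dagger\|_2\le\|U_2^\dagger\|_{\mathrm F}$.

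**Theorem 3.2.** *Let $W=V=\Theta_1$ and $\sigma_r>0$. Then, for every $m$ and every $U\in\mathbb R^{m\times N}$,*

$$
\|X_\perp T_{\mathrm r}^\dagger\|_{\mathrm F}\le \frac{\sigma_{r+1}}{\sigma_r}\,\|U_2^\dagger\|_2\sqrt{\|U_1\|_{\mathrm F}^2+m\sigma_r^2}.
\tag{3.2}
$$

*Proof.* By (2.3), $X_{\mathrm r}=\Sigma_1\Psi_1^\top$ and $X_\perp=\Theta_2\Sigma_2\Psi_2^\top$. With $L:=[\,-U_1\Sigma_1^{-1}\ \ \ I_m\,]$, we therefore have

$$
\Psi_2^\top T_{\mathrm r}^\top=[\,0\ \ \ U_2^\top\,]
\qquad\text{and}\qquad
LT_{\mathrm r}=U-U_1\Psi_1^\top=U_2\Psi_2^\top .
$$

By the first equation and (P1), the columns of $\Psi_2^\top T_{\mathrm r}^\dagger$ lie in $\operatorname{ran}U_2^\top$. Hence (P2) and the second equation give

$$
\Psi_2^\top T_{\mathrm r}^\dagger=U_2^\dagger U_2\Psi_2^\top T_{\mathrm r}^\dagger=U_2^\dagger L\,T_{\mathrm r}T_{\mathrm r}^\dagger .
\tag{3.3}
$$

Multiplying by $\Theta_2\Sigma_2$ and using (P3), we obtain $\|X_\perp T_{\mathrm r}^\dagger\|_{\mathrm F}\le\sigma_{r+1}\|U_2^\dagger\|_2\|L\|_{\mathrm F}$. Finally, $\|L\|_{\mathrm F}^2\le\|U_1\|_{\mathrm F}^2/\sigma_r^2+m$. ∎

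**Remark 3.3.** Identity (3.3) covers both cases of the proof in [13]. If $U_2=0$, its right-hand side vanishes. If $U_2$ has full row rank, then so does $T_{\mathrm r}$, the projector is the identity, and we recover the formula $X_\perp T_{\mathrm r}^\dagger=\Theta_2\Sigma_2U_2^\dagger L$ found there. For $m>1$, intermediate ranks occur and that formula can fail; see Section 4.2.

### 3.3. Oblique Projections

The derivation of (3.3) used only that $X_{\mathrm r}$ is an invertible matrix times a matrix with orthonormal rows. It therefore applies to other test bases as well.

**Proposition 3.4.** *Let $V=\Theta_1$ and $\sigma_r>0$, and let $W^\top V$ be invertible. Put $F:=(W^\top V)^{-1}W^\top\Theta_2$ and $\rho:=\sigma_{r+1}/\sigma_r$. Choose an orthogonal matrix $[\Phi_1\ \ \Phi_2]$ with $\operatorname{ran}\Phi_1=\operatorname{ran}X_{\mathrm r}^\top$, and set $\hat U_i:=U\Phi_i$ for $i=1,2$. Then*

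$$
\|X_\perp T_{\mathrm r}^\dagger\|_{\mathrm F}\le\sqrt{1+\|F\|_2^2}\,\Big(\rho\,\|\hat U_2^\dagger\|_2\sqrt{\|\hat U_1\|_{\mathrm F}^2+m\sigma_r^2}+\rho^2\|F\|_{\mathrm F}\Big).
\tag{3.4}
$$

*Proof.* Let $K:=\Theta_2-\Theta_1F$. Then $K^\top K=I+F^\top F$, so $\|K\|_2^2\le1+\|F\|_2^2$. From (2.3),

$$
X_{\mathrm r}=\Sigma_1\Psi_1^\top+F\Sigma_2\Psi_2^\top,\qquad X_\perp=K\Sigma_2\Psi_2^\top,
$$

and thus

$$
X_{\mathrm r}X_{\mathrm r}^\top=\Sigma_1^2+F\Sigma_2\Sigma_2^\top F^\top\succeq\sigma_r^2I_r .
$$

Hence $X_{\mathrm r}$ has rank $r$, and $X_{\mathrm r}=S\Phi_1^\top$ with $S:=X_{\mathrm r}\Phi_1\in\mathbb R^{r\times r}$. Since $SS^\top=X_{\mathrm r}X_{\mathrm r}^\top$, the matrix $S$ is invertible and $\|S^{-1}\|_2\le1/\sigma_r$. With $S$ and $\Phi_i$ in place of $\Sigma_1$ and $\Psi_i$, identity (3.3) reads

$$
\Phi_2^\top T_{\mathrm r}^\dagger=\hat U_2^\dagger\,[\,-\hat U_1S^{-1}\ \ \ I_m\,]\,T_{\mathrm r}T_{\mathrm r}^\dagger .
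$$

Together with $\|X_\perp\Phi_2\|_2\le\|K\|_2\sigma_{r+1}$ and (P3), this gives

$$
\|X_\perp\Phi_2\Phi_2^\top T_{\mathrm r}^\dagger\|_{\mathrm F}\le\|K\|_2\,\rho\,\|\hat U_2^\dagger\|_2\sqrt{\|\hat U_1\|_{\mathrm F}^2+m\sigma_r^2}.
$$

Next, $\Phi_1\Phi_1^\top=X_{\mathrm r}^\top(X_{\mathrm r}X_{\mathrm r}^\top)^{-1}X_{\mathrm r}$ and $X_{\mathrm r}=[\,I_r\ \ 0\,]T_{\mathrm r}$, so

$$
X_\perp\Phi_1\Phi_1^\top T_{\mathrm r}^\dagger=K\Sigma_2\Sigma_2^\top F^\top(X_{\mathrm r}X_{\mathrm r}^\top)^{-1}[\,I_r\ \ 0\,]\,T_{\mathrm r}T_{\mathrm r}^\dagger .
$$

By (P3), the Frobenius norm of this matrix is at most $\|K\|_2\,\rho^2\|F\|_{\mathrm F}$. Since $\Phi_1\Phi_1^\top+\Phi_2\Phi_2^\top=I_N$, adding the two estimates proves (3.4). ∎

For $W=V$, we have $F=0$ and may take $\Phi_i=\Psi_i$, so (3.4) reduces to (3.2).

## 4. Examples

In both examples, $r=1$, $0<\delta<1$, and $W=V=\Theta_1$. The snapshot matrix is diagonal, and we take the standard basis vectors as its singular vectors.

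### 4.1. The Bound Is Attained

Let $n=N=m+1$, $X=\operatorname{diag}(1,\delta I_m)$, and $U=[\,a\ \ \delta I_m\,]$ with $a\in\mathbb R^m$. Then $U_1=a$, $U_2=\delta I_m$, and

$$
T_{\mathrm r}=\begin{bmatrix}1&0\\a&\delta I_m\end{bmatrix},\qquad
X_\perp T_{\mathrm r}^\dagger=\begin{bmatrix}0&0\\-a&I_m\end{bmatrix}.
$$

Both sides of (3.2) equal $\sqrt{\|a\|_2^2+m}$, so the bound is attained for every $m$. This value does not depend on $\delta$, although $X_\perp\to0$ as $\delta\to0$. The example thus illustrates the point made in [13] that a small projection error need not give a small correction.

### 4.2. The Projector Cannot Be Omitted

Let $n=N=m=2$, $X=\operatorname{diag}(1,\delta)$, and $U=\begin{bmatrix}1&1\\0&1\end{bmatrix}$. Then $U_2=[\,1\ \ 1\,]^\top$ has rank one, and

$$
T_{\mathrm r}=\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix},\qquad
T_{\mathrm r}^\dagger=\frac13\begin{bmatrix}2&1&-1\\-1&1&2\end{bmatrix}.
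$$

Hence $\Psi_2^\top T_{\mathrm r}^\dagger=\frac13[\,-1\ \ 1\ \ 2\,]$, whereas $U_2^\dagger L=\frac12[\,-1\ \ 1\ \ 1\,]$. The Banachiewicz–Schur form would make these two rows equal, so it does not hold for these data. As (3.3) asserts, the first row is the orthogonal projection of the second onto $\operatorname{ran}T_{\mathrm r}$.

## 5. Conclusions

The error bound of [13] follows from identity (3.3) and the fact that an orthogonal projector does not increase norms. Because the pseudoinverse of the regression matrix is never evaluated, its rank plays no role, and one argument serves for any number of inputs. The same identity gives a bound for Petrov–Galerkin test spaces, with an extra factor and an extra term that measure the obliqueness of the projection.
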